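# QUERY COMPLEXITY OF QUASI-CONVEX OPTIMIZATION WITH UNIT NOISY QUASI-SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the stochastic subgradient method of Hu, Yu and Li can be accelerated in each dimension $n\ge2$. The objective is continuous, quasi-convex and satisfies the Hölder condition of order $p$. A query returns its exact value and a random unit vector whose mean is a quasi-subgradient of norm at least $\mu$; an example shows that convergence can fail without such a bound. For fixed $\mu\in(0,1)$ and $\epsilon\to0$, the number of queries needed to reach accuracy $\epsilon$ with probability $2/3$ has exact order $\epsilon^{-1/p}$ for $n=2$, $\epsilon^{-2/p}/\log(1/\epsilon)$ for $n=3$, and $\epsilon^{-2/p}$ for $n\ge4$. The stochastic subgradient method is therefore of optimal order from dimension four on. In dimensions two and three it is not, under any rule that selects each stepsize before the direction is drawn, and we construct methods that are.

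2020 *Mathematics Subject Classification.* Primary, 90C26, 90C60; Secondary, 65K05, 90C15.

*Key words and phrases.* Quasi-convex optimization; Stochastic subgradient method; Oracle complexity; Lower bound; Critical dimension.

## 1. Introduction

A normalized subgradient step needs only a normal vector to a sublevel set, and so it applies to the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is a continuous quasi-convex function and $X$ is a closed convex set. We write $f_*$ for the optimal value and $X^*$ for the solution set, which is assumed nonempty. Suppose that $f$ satisfies the Hölder condition of order $p$ with modulus $L$, and that a feasible point within distance $R$ of $X^*$ is known. The difficulty of reaching accuracy $\epsilon$ is then measured by

$$\rho:=R\,(L/\epsilon)^{1/p}.$$

In the deterministic setting, Nesterov [14] and Kiwiel [10] obtained efficiency estimates of order $\rho^2$ for the best iterate. Hu, Yang and Sim [7] allowed deterministic errors, and Hu, Li and Yu [6] derived iteration complexities for several stepsize rules. With exact normals, the order $\rho^2$ is optimal only if the dimension grows with $\rho$. In fixed dimension, cutting-plane methods need $O(\log\rho)$ queries [13].

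In the stochastic setting, Hu, Yu and Li [8] replaced the normal by a random unit vector whose mean is a quasi-subgradient. They argued that the resulting method behaves almost surely like the exact one. Their dynamic stepsize rule also uses $f_*$ and exact values of $f$. Hazan, Levy and Shalev-Shwartz [5] analyzed a related method based on normalized minibatch gradients. It is natural to ask whether the information available in [8] allows a much faster method in fixed dimension, as it does without noise.

The classical lower bounds for stochastic convex optimization [1, 13] do not answer this question. Their one-dimensional instances have a mean gradient that vanishes with $\epsilon$. Moreover, they do not survive exact function values, from which a convex function in fixed dimension can be minimized at logarithmic cost [13, 15]. On the algorithmic side, the stochastic cutting-plane methods in [12, 16] retain the quadratic dependence on the accuracy at a fixed noise level. For the model of [8] in a fixed dimension $n\ge2$, we know of no earlier polynomial lower bound and of no method with $o(\rho^2)$ queries.

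In this paper we find the exact order. The model first needs a correction: the basic inequality in [8] omits the norm of the mean direction, and the convergence theorems there fail as stated (Example 2.4). We assume that this norm is at least $\mu>0$, and we write $N_n(\rho,\mu)$ for the least number of queries that guarantees success with probability $2/3$. For $0<\mu\le1/2$, and $\rho$ above an explicit threshold depending on $\mu$, Theorem 4.7 gives

$$N_2\asymp\frac{\rho}{\mu},\qquad N_3\asymp\frac{\rho^2}{\mu^2\log\rho},\qquad N_n\asymp\frac{\rho^2}{\mu^2}\quad(n\ge4),\tag{1.2}$$

with absolute constants. The same orders in $\rho$ hold for every fixed $\mu\in(0,1)$. Thus, already in $\mathbb R^4$, an arbitrarily small fixed amount of unbiased noise raises the complexity from order $\log\rho$ to order $\rho^2$.

The lower bounds hide the solution near a hyperplane, across which the mean direction reverses. At distance $t$ from the solution, the mean direction is tilted by an angle of order $1/t$, so one query carries information of order $t^{-2}$. The three cases in (1.2) come from integrating $t^{-2}$ over a hyperplane of dimension one, two, or more. The hard functions are constant outside a small ball. Against methods that do not read function values, such a plateau is unnecessary (Proposition 3.4).

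The most delicate part is to gain the logarithm in dimension three against every oracle. We do so with a random walk that retains the drift of the noisy quasi-subgradient but has isotropic steps in a plane. Its occupation counts are used to discard half of the search region at each of a sequence of scales.

Section 2 fixes the model and gives the corrected basic inequality. Section 3 contains the lower bounds, first for the method of [8] and then for all methods. Section 4 constructs the optimal methods in dimensions two and three.

## 2. Notation and preliminary results

We use the Euclidean inner product and norm. The projection onto a closed convex set $Z$ is $P_Z$, and $B(z,r)$ is the open ball with center $z$ and radius $r$. The letters $c$ and $C$ stand for positive absolute constants that may change between occurrences. We put $\operatorname{sgn}0=1$, and read $x/\|x\|$ as a fixed unit vector when $x=0$. As in [7, 8, 10], the quasi-subdifferential is

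$$\partial f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

Besides the assumptions on (1.1), we suppose throughout that

- $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$, where $p,L>0$ (the Hölder condition);
- a point $x_0\in X$ with $\operatorname{dist}(x_0,X^*)\le R$ is given.

**Definition 2.1.** Let $\mu\in(0,1]$. A *$\mu$-oracle* answers a query $x\in X$ with $f(x)$ and a random unit vector $\tilde g(x)$. This vector is drawn afresh from a law that depends measurably on $x$ alone, and its mean $m(x):=\mathbf E\tilde g(x)$ satisfies

$$m(x)\in\partial f(x),\qquad\|m(x)\|\ge\mu.$$

Without the last inequality, $\tilde g(x)$ is the unit noisy quasi-subgradient of [8, Definition 2.2]. For $\mu=1$ there is no noise.

**Definition 2.2.** A *method* chooses its queries adaptively, and possibly at random. It knows $X,x_0,R,L,p,\mu,\epsilon$ and $f_*$. It *succeeds* if some query $x$ satisfies $f(x)\le f_*+\epsilon$. We denote by $N_n(\rho,\mu)$ the least $N$ for which some method succeeds within $N$ queries, with probability at least $2/3$, for every problem in $\mathbb R^n$ as above and every $\mu$-oracle.

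An output point that has not been queried can be counted as one more query. The complexity depends on $R,L,p,\epsilon$ only through $\rho$. Indeed, we may replace $x$ by $(L/\epsilon)^{1/p}(x-x_0)$ and compose $f$ with the strictly increasing map $t\mapsto\operatorname{sgn}(t-f_*)|(t-f_*)/\epsilon|^{1/p}$. This preserves quasi-convexity and quasi-subgradients. From now on, except in Example 2.4, we therefore take

$$x_0=0,\qquad f_*=0,\qquad L=p=\epsilon=1,\qquad R=\rho.\tag{2.1}$$

The next lemma is the usual deterministic inequality (cf. [5, 10]), applied to the mean direction.

**Lemma 2.3.** *If $x\in X$, $f(x)>1$ and $x^*\in X^*$, then $\langle m(x),x-x^*\rangle\ge\|m(x)\|\ge\mu$.*

*Proof.* The point $y=x^*+m(x)/\|m(x)\|$ satisfies $f(y)\le1<f(x)$ by the Hölder condition. Hence $\langle m(x),y-x\rangle\le0$. □

In [8, Lemma 2.4] the factor $\|m(x)\|$ is absent. The proof there inserts a point depending on $\tilde g(x)$ into an inequality that holds only for deterministic points. The factor cannot be dropped.

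**Example 2.4.** Let $f(x)=\|x\|$ on $X=\mathbb R^2$, let $e=x/\|x\|$, and let $e^\perp$ be its rotation by a right angle. Take $\tilde g(x)=\mu e\pm\sqrt{1-\mu^2}\,e^\perp$, with a fair sign. Then

$$\|x-v\tilde g(x)\|^2=\|x\|^2-2\mu v\|x\|+v^2.$$

Let $0<\mu<1$. With a constant stepsize $v$, iterates started on the circle of radius $v/(2\mu)$ stay on it, although [8, Theorem 3.2] asserts the tolerance $v/2$. With the dynamic stepsize $v_k=2\mu f(x_k)$, the norm never changes, contrary to [8, Theorem 3.6]. For $\mu=0$, which [8] allows, the norm increases under all positive stepsizes, contrary to [8, Theorem 3.4].

We close the section with a standard hitting-time estimate.

**Lemma 2.5.** *Let $Z$ be closed and convex, let $z\in Z$, and let $x_{k+1}=P_Z(x_k-\mu g_k)$ with $\|g_k\|=1$, starting from a point at distance at most $D$ from $z$. Let $\mathcal F_k$ be the history before $g_k$ is drawn. If $\tau$ is a stopping time and $\mathbf E\{\langle g_k,x_k-z\rangle\mid\mathcal F_k\}\ge\mu$ on $\{k<\tau\}$, then $\mathbf E\tau\le D^2/\mu^2$.*

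*Proof.* On $\{k<\tau\}$, nonexpansiveness gives $\mathbf E\{\|x_{k+1}-z\|^2\mid\mathcal F_k\}\le\|x_k-z\|^2-\mu^2$. Summation yields $\mu^2\mathbf E\min\{\tau,k\}\le D^2$ for every $k$. □

## 3. Stochastic subgradient method and lower complexity bounds

The method of [8] is the following.

**Algorithm 3.1.** Having $x_k$, select a stepsize $v_k>0$, draw $\tilde g(x_k)$, and put $x_{k+1}=P_X(x_k-v_k\tilde g(x_k))$.

A *stepsize rule* may use $f(x_k)$, all earlier answers and independent randomness, but not the direction drawn at step $k$. This covers the constant, diminishing and dynamic rules of [8]. Let $\tau:=\inf\{k:f(x_k)\le1\}$.

**Theorem 3.1.** *Let $n\ge2$, $\mu\in(0,1]$ and $\rho>1$.*

(i) *With $v_k\equiv\mu$, Algorithm 3.1 satisfies $\mathbf E\tau\le\rho^2/\mu^2$. In particular, $N_n(\rho,\mu)\le\lceil3\rho^2/\mu^2\rceil$.*

(ii) *For each $r\in(1,\rho)$, there are a problem and a $\mu$-oracle such that every stepsize rule gives*

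$$\mathbf E\tau\ge\frac{\rho^2-r^2}{r^2\mu^2}\qquad\text{and}\qquad P(\tau\le N)\le\exp\Big(\frac{N\mu^2}2-\frac{\rho^2-r^2}{4r^2}\Big)\quad\text{for all }N.$$

*Proof.* Assertion (i) follows from Lemmas 2.3 and 2.5 and Markov's inequality.

For (ii) it suffices to treat $n=2$, since further coordinates can be ignored. Let $X=\mathbb R^2$, $\|z\|=\rho$ and $f(x)=\min\{\|x-z\|,r\}$. Outside $B(z,r)$, choose measurably a unit vector $e(x)$ with $\langle e(x),x-z\rangle=r$. Inside, let $e(x)=(x-z)/\|x-z\|$. Then $e(x)\in\partial f(x)$. Put $\tilde g(x)=\xi e(x)$, where $\xi\in\{-1,1\}$ has mean $\mu$.

Let $S_k=\|x_k-z\|^2$ and $\sigma=\inf\{k:S_k<r^2\}$, so that $\sigma\le\tau$. For $k<\sigma$ we have $S_{k+1}-S_k=v_k^2-2rv_k\xi_k$. Fix $0<\lambda<1/(2r^2)$ and put $\gamma=r^2\mu^2/(1-2\lambda r^2)$. Hoeffding's lemma, in the form $\mathbf E\exp(t\xi)\le\exp(t\mu+t^2/2)$, gives on $\{k<\sigma\}$

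$$\mathbf E\{\exp(-\lambda(S_{k+1}-S_k))\mid\mathcal F_k\}\le\exp\big(\lambda[2r\mu v_k-(1-2\lambda r^2)v_k^2]\big)\le\exp(\lambda\gamma).$$

Thus $\exp(-\lambda S_k-\lambda\gamma k)$, stopped at $\sigma$, is a nonnegative supermartingale. By Fatou's lemma,

$$\mathbf E\exp(-\lambda\gamma\sigma)\le\exp(-\lambda(\rho^2-r^2)).$$

Jensen's inequality yields $\gamma\mathbf E\sigma\ge\rho^2-r^2$, and the first bound follows as $\lambda\to0$. The second follows from Markov's inequality with $\lambda=1/(4r^2)$. □

**Remark 3.2.** Letting $r\downarrow1$, we see that the best worst-case value of $\mathbf E\tau$ over all stepsize rules lies between $(\rho^2-1)/\mu^2$ and $\rho^2/\mu^2$, in every dimension $n\ge2$.

We turn to arbitrary methods. Let $d=\min\{n,4\}$ and $\mu\in(0,1)$. For a unit vector $e\in\mathbb R^d$, let $\nu_e$ be the von Mises–Fisher law on the unit sphere of $\mathbb R^d$, with density proportional to $\exp(\kappa\langle e,g\rangle)$. By symmetry its mean is $A(\kappa)e$ for a scalar $A(\kappa)$. The derivative of $A$ is the variance of $\langle e,g\rangle$, so $A$ increases smoothly from $0$ to $1$ on $[0,\infty)$, with $A'(0)=1/d$. Fix $\kappa$ by $A(\kappa)=\mu$. Since $d\le4$, we have

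$$\kappa\le C\mu\quad\text{if }\mu\le1/2.\tag{3.1}$$

The normalizing constant does not depend on $e$, so the Kullback–Leibler divergence is

$$\mathrm{KL}(\nu_e\,\|\,\nu_{e'})=\kappa\mu\,(1-\langle e,e'\rangle).\tag{3.2}$$

For $t\ge2$, put $\Phi_2(t)=t$, $\Phi_3(t)=t^2/\log t$ and $\Phi_4(t)=t^2$.

**Theorem 3.3.** *Let $n\ge2$, $\mu\in(0,1)$ and $1\le K\le\rho/2$. Then, already for problems with $X=\mathbb R^n$,*

$$N_n(\rho,\mu)\ge c\min\Big\{K\rho^{d-1},\ \frac{\Phi_d(\rho/K)}{\kappa\mu}\Big\}.\tag{3.3}$$

*Proof.* The functions will depend on the first $d$ coordinates only, and the directions will lie in $\mathbb R^d\times\{0\}$. We may thus take $n=d$. Write $x=(u,y)\in\mathbb R^{d-1}\times\mathbb R$.

*Step 1: the instances.* Let $z=(w,s)$ be uniformly distributed in the cylinder $\|w\|\le\rho/2$, $|s|\le K$. Then $\|z\|\le\rho$, and

$$f_z(x):=\min\{\|x-z\|,2\}$$

satisfies our standing assumptions. If $\|u-w\|\le K+2$, put $e_z(x)=(x-z)/\|x-z\|$, which belongs to $\partial f_z(x)$. Otherwise put

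$$e_z(x)=\Big(\theta\frac{u-w}{\|u-w\|},\ \sqrt{1-\theta^2}\operatorname{sgn}y\Big),\qquad\theta=\frac{K+2}{\|u-w\|}.$$

In this case the strict sublevel set at $x$ is $B(z,2)$, and

$$\langle e_z(x),x-z\rangle=K+2+\sqrt{1-\theta^2}\,(|y|-s\operatorname{sgn}y)\ge2.$$

Hence again $e_z(x)\in\partial f_z(x)$. Drawing $\tilde g(x)$ from $\nu_{e_z(x)}$ defines a $\mu$-oracle.

*Step 2: the information in one query.* Define the reference direction $e_\circ(x)=(0,\operatorname{sgn}y)$. Since $1-\sqrt{1-\theta^2}\le\theta^2$ and $K+2\le3K$, we have in both cases

$$1-\langle e_\circ(x),e_z(x)\rangle\le18\min\{1,K^2/\|u-w\|^2\}.$$

The right side is a nonincreasing function of $\|u-w\|$, so its average over $w$ is largest at $u=0$. Writing $\mathbf E_z$ for the average over $z$, we obtain for every $x$

$$\mathbf E_z\big[1-\langle e_\circ(x),e_z(x)\rangle\big]\le\frac C{\rho^{d-1}}\int_0^\rho\min\Big\{1,\frac{K^2}{t^2}\Big\}t^{d-2}\,dt\le\frac C{\Phi_d(\rho/K)}.\tag{3.4}$$

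A comparison of volumes also gives

$$\mathbf E_z\mathbf 1\{x\in B(z,2)\}\le\frac C{K\rho^{d-1}}.\tag{3.5}$$

*Step 3: change of measure.* We compare all instances with one reference experiment, as is usual for bandit problems [2]. Fix a method that succeeds within $N$ queries with probability at least $2/3$ on every instance. Let $P_z$ be the law of its transcript when every reported value is $2$ and the directions are drawn from $\nu_{e_z(x)}$. Define $P_\circ$ in the same way with $\nu_{e_\circ(x)}$.

Let $G_z$ be the event that one of the $N$ queries lies in $B(z,2)$. Until the first such query, the true run on $f_z$ can be coupled identically with $P_z$, and success requires such a query. Hence, by Pinsker's inequality,

$$\tfrac23\le P_z(G_z)\le P_\circ(G_z)+\sqrt{\mathrm{KL}(P_\circ\|P_z)/2}.$$

By the chain rule and (3.2), $\mathrm{KL}(P_\circ\|P_z)$ is the $P_\circ$-expectation of the sum of $\kappa\mu(1-\langle e_\circ(x),e_z(x)\rangle)$ over the queries $x$. The law $P_\circ$ does not depend on $z$. Averaging over $z$ and using (3.4), (3.5) and Jensen's inequality, we find

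$$\frac23\le\frac{CN}{K\rho^{d-1}}+\Big(\frac{CN\kappa\mu}{\Phi_d(\rho/K)}\Big)^{1/2}.$$

One of the two terms is at least $1/3$, which proves (3.3). □

The plateau of $f_z$ serves to make exact values uninformative. It can be removed for methods that do not read them, even though such methods are still credited with their best query.

**Proposition 3.4.** *Let $n\ge2$, $\mu\in(0,1)$ and $\rho\ge2$. For methods whose queries do not depend on function values, the bound (3.3) with $K=1$ holds on a family of functions all of whose local minimizers are global.*

*Proof.* Take $z=(w,0)$ with $w$ as before, and let $h(t)=\min\{t,2+t/\rho\}$. The double cones

$$D_t=\{(u,y):\|u-w\|/t+|y|/h(t)\le1\},\qquad t>0,$$

are convex, vary continuously, and exhaust $\mathbb R^d$. Each lies in the interior of the later ones. For $x\ne z$, let $t(x)$ be the unique $t$ for which $x$ is on the boundary of $D_t$, and put $t(z)=0$.

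The function $f_z(x)=h(t(x))/\sqrt2$ is continuous, quasi-convex and strictly increasing along rays from $z$. Since $B(z,h(t)/\sqrt2)\subseteq D_t$, it satisfies $f_z(x)\le\|x-z\|$. Moreover, $f_z(x)\le1$ forces $t(x)\le\sqrt2$, and so $x\in B(z,2)$.

An outer unit normal $e_z(x)$ to $D_{t(x)}$ at $x\neq z$ is proportional to $(\theta(u-w)/\|u-w\|,\operatorname{sgn}y)$, where

$$\theta=\frac{h(t(x))}{t(x)}\le\min\Big\{1,\frac2{\|u-w\|}+\frac1\rho\Big\}.$$

Put $e_z(z)=e_\circ(z)$. As $1-\langle e_\circ(x),e_z(x)\rangle\le\theta^2$ and $\rho^{-2}\le C/\Phi_d(\rho)$, the estimates (3.4) and (3.5) hold with $K=1$. The reported values do not affect the queries, so Step 3 applies. □

## 4. Optimal methods in dimensions two and three

We now show that Theorem 3.3 is also sharp for $n=2$ and $n=3$. We first remove the objective and the constraint from the problem.

**Definition 4.1.** A *$\mu$-field centered at $z$* answers each query $x\in\mathbb R^n$ with a fresh random unit vector. Its law depends measurably on $x$ alone, and its mean $m(x)$ satisfies

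$$\|m(x)\|\ge\mu,\qquad\langle m(x),x-z\rangle\ge\mu\,\mathbf 1\{\|x-z\|\ge1\}.\tag{4.1}$$

A procedure *hits* $z$ if it queries a point of $B(z,1)$.

**Lemma 4.2.** *Suppose that a procedure hits $z$ within $N$ queries, with probability at least $2/3$, for every $\mu$-field in $\mathbb R^n$ with $\|z\|\le2\rho$. Then $N_n(\rho,\mu)\le N$.*

*Proof.* Choose $x^*\in X^*$ with $\|x^*\|\le\rho$, and let $z=2x^*$. When the procedure asks for $x$, query the oracle at $\bar x=P_X(x/2)$. Pass on $\tilde g(\bar x)$ if $\|x-2\bar x\|<1$, and $(x-2\bar x)/\|x-2\bar x\|$ otherwise.

Let $D=\{x:f(\bar x)\le1\}$. It contains $B(z,1)$, because $\|\bar x-x^*\|\le\|x-z\|/2$. Let $x\notin D$. In the first case, Lemma 2.3 shows that the mean $m$ of the answer satisfies

$$\langle m,x-z\rangle=2\langle m,\bar x-x^*\rangle+\langle m,x-2\bar x\rangle\ge\|m\|\ge\mu.$$

In the second case, the projection inequality $\langle x-2\bar x,2\bar x-z\rangle\ge0$ gives $\langle m,x-z\rangle\ge\|x-2\bar x\|\ge1$.

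If the answers on $D$ are replaced by $(x-z)/\|x-z\|$, we therefore obtain a $\mu$-field centered at $z$. The run on this field agrees with the actual run up to the first query in $D$. Such a query is a success, and it occurs with probability at least $2/3$. □

The methods obtained in this way use function values only to report the best query, and they do not need $f_*$.

The next lemma uses the minibatched cutting-plane scheme (cf. [12, 16]), stopped as soon as the localization set is thin in one direction. A *slab* is the closed region between two parallel hyperplanes. We need the Minkowski–Radon inequality [3]: the distance from the centroid of a convex body in $\mathbb R^n$ to a supporting hyperplane is at least $1/(n+1)$ times the width of the body in the normal direction.

**Lemma 4.3.** *Let $n\in\{2,3\}$, $\theta\in(0,1/2]$ and $\delta\in(0,1)$. Given a $\mu$-field and a closed ball of radius $\ell$, one can compute a slab of width $2\theta\ell$ with at most $C/(\mu^2\delta\theta^3)$ queries. If the ball contains $z$, then the slab contains $z$ with probability at least $1-\delta$.*

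*Proof.* Put $h=\theta\ell$, and let $Z$ initially be the ball. While $Z$ has width greater than $2h$ in every direction, query its centroid $x$ a total of $T$ times, and let $\bar g$ be the average answer. If $\bar g=0$, replace it by any unit vector. Then replace $Z$ by

$$\{y\in Z:\langle\bar g,y-x\rangle\le h\|\bar g\|/4\}.$$

At termination, return a slab of width $2h$ containing $Z$.

Let $\omega>2h$ be the width of $Z$ in the direction $\bar g$. An extreme point of $Z$ in this direction lies at height at least $\omega/4$ above $x$, while the cut is at height $h/4<\omega/8$. The cut therefore removes the image of $Z$ under the homothety of ratio $1/8$ centered at that point. So each cut multiplies the volume by at most $1-8^{-n}$. Before each cut, $Z$ contains $B(x,h/2)$. Hence there are at most $J=\lceil C\log(2/\theta)\rceil$ cuts, whatever the answers.

Take $T=\lceil256J/(\mu^2\delta\theta^2)\rceil$. By Chebyshev's inequality, with probability at least $1-\delta$ every average satisfies $\|\bar g-m(x)\|\le\mu\theta/16$. In that case $\|\bar g\|\ge\mu/2$, and if $z$ lies in the ball, (4.1) gives

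$$\langle\bar g,z-x\rangle\le2\ell\mu\theta/16\le h\|\bar g\|/4.$$

Thus $z$ is never removed. Finally, $JT\le C/(\mu^2\delta\theta^3)$, since $J^2\le C/\theta$. □

In the plane, a thin slab can be bisected with almost no increase in total diameter. This gives a linear bound.

**Theorem 4.4.** *If $\mu\in(0,1]$ and $\rho\ge1/\mu$, then $N_2(\rho,\mu)\le C\rho/\mu$.*

*Proof.* Put $\ell_0=1/\mu$ and, for $j\ge1$,

$$\theta_j=\frac1{2(j+1)},\qquad\delta_j=\frac1{2(j+1)^2},\qquad\ell_j=\frac{\ell_{j-1}}{\sqrt{1/4+\theta_j^2}}.$$

Then $\sum_j\delta_j<1/3$ and $\ell_j\ge2\ell_{j-1}\exp(-\delta_j)$, so $\ell_j\ge2^{j-1}/\mu$. Let $J$ be the least integer with $2^J\ge4\mu\rho$. The closed disc of radius $\ell_J\ge2\rho$ about the origin contains $z$. Call it the disc of level $J$.

For $j=J,\dots,1$, apply Lemma 4.3 with $\theta_j,\delta_j$ to every disc of level $j$. The intersection of the disc with its slab lies in a rectangle with sides $2\ell_j$ and $2\theta_j\ell_j$. Halve the long side. Each half is inscribed in a closed disc of radius $\ell_{j-1}$, and these are the discs of level $j-1$. Finally, query a $1/2$-net of $O(\mu^{-2})$ points in every disc of level $0$.

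Following one disc that contains $z$ at each level, we see that $z$ is hit with probability at least $1-\sum_j\delta_j>2/3$. There are $2^{J-j}$ discs of level $j$, so the number of queries is at most

$$\frac C{\mu^2}\sum_{j=0}^J2^{J-j}(j+1)^5\le\frac{C2^J}{\mu^2}\le\frac{C\rho}\mu.$$

Lemma 4.2 gives the conclusion. □

Now let $n=3$. Write $x=(u,y)$, $z=(w,s)$ and $g=(g',g'')$ in $\mathbb R^2\times\mathbb R$. After one use of Lemma 4.3, we will know that $|s|\le H$ for some $H$ much smaller than $\rho$.

A subgradient walk in the variable $u$ has a guaranteed drift towards $w$ of order only $1/\|u-w\|$. This is the critical regime studied by Lamperti [11], and we use a Lyapunov function of his type. In this regime, anisotropic noise can outweigh the drift (cf. [4]). We therefore replace $g'$ by a random vector with proportional mean and isotropic second moments.

**Algorithm 4.1.** The input consists of $H\ge1$, $\beta\in(0,1/4]$, $\delta\in(0,1)$ and a closed square $Q$ of side $a=qb$, where $q$ is a power of two and

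$$b\ge16H/\beta^2,\qquad q^{2\beta}\ge1536/\delta.\tag{4.2}$$

Put

$$v=\frac\mu{4\beta},\qquad r=\Big\lceil\frac{8192\,\beta b^2}{\mu^2\delta}\Big\rceil,\qquad T=\frac{rq^2}{32}.$$

Start at any point of $Q\times[-H,H]$. For $k=0,\dots,T-1$, query $(u_k,y_k)$ and receive $g_k$. Draw $\zeta_k$ on the unit circle with density $1+\langle g_k',\zeta\rangle$ relative to the uniform probability measure, and update

$$u_{k+1}=P_Q(u_k-v\zeta_k),\qquad y_{k+1}=P_{[-H,H]}(y_k-\mu g_k'').$$

Divide $Q$ into $q^2$ closed cells of side $b$, and assign each index $k<T$ to one cell containing $u_k$. *Keep* a cell if at least $r$ indices in total are assigned to it and to the cells touching it.

**Lemma 4.5.** *Algorithm 4.1 makes at most $512\beta a^2/(\mu^2\delta)$ queries, and the kept cells have total area at most $a^2/2$. If the $\mu$-field is centered at $z\in Q\times[-H,H]$, then $w$ lies in a kept cell with probability at least $1-\delta$.*

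*Proof.* The number rounded up in the definition of $r$ exceeds $1$, which gives the bound on $T$. Each index counts for at most nine cells, so at most $9T/r<q^2/2$ cells are kept. Suppose now that $z\in Q\times[-H,H]$.

*Step 1: one iteration.* Put

$$S_k=\|u_k-w\|^2+\frac{(y_k-s)^2}{8\beta}.$$

In Steps 1 and 2 we condition on the history before the $k$th answer and drop the index $k$. Let $S+\Delta$ be the value of this quadratic form after the move but before the projections. Then $S_{k+1}\le S+\Delta$, and $\mu=4\beta v$ gives

$$\Delta=-2v\langle\zeta,u-w\rangle+Y,\qquad Y=v^2-vg''(y-s)+2\beta v^2(g'')^2.$$

Here $|Y|\le v(3v/2+2H)\le vH/\beta$. The density of $\zeta$ yields

$$\mathbf E\{\zeta\mid g\}=g'/2,\qquad\mathbf E\{\langle\zeta,u-w\rangle^2\mid g\}=\|u-w\|^2/2.\tag{4.3}$$

Consequently, by (4.1),

$$\mathbf E\Delta\le-v\langle m(x),x-z\rangle+(1+2\beta)v^2\le\tfrac32v^2.\tag{4.4}$$

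Suppose that $S\ge b^2$. By (4.2), $H/\beta\le\beta\sqrt S/16$. Hence $|Y|\le\beta v\sqrt S/16$ and

$$\|u-w\|\ge\sqrt S-H/\beta\ge(1-\beta/16)\sqrt S\ge1.$$

In particular, $\langle m(x),x-z\rangle\ge\mu=4\beta v$. Also, (4.3) and Minkowski's inequality give $(\mathbf E\Delta^2)^{1/2}\ge(1-\beta/8)v\sqrt{2S}$. Thus, when $S\ge b^2$,

$$\mathbf E\Delta\le(1-2\beta)v^2,\qquad\mathbf E\Delta^2\ge2(1-\beta/4)v^2S,\qquad|\Delta|\le3v\sqrt S\le\beta S/4.\tag{4.5}$$

*Step 2: a Lyapunov function.* Both $\sqrt S$ and $\sqrt{S+\Delta}$ are at most

$$\sqrt2\,a+v+\frac{2H+1}{\sqrt{8\beta}}\le\sqrt2\,a+\frac{2H}\beta\le2a.$$

On $[0,4a^2]$, define

$$\varphi(t)=\Big(\frac{4a^2}{\max\{t,b^2/2\}}\Big)^{1-\beta},\qquad\psi(t)=\int_0^t(\varphi(t')-1)\,dt'.$$

Then $1\le\varphi\le W:=8q^{2-2\beta}$. The function $\psi$ is concave and nondecreasing, and $0\le\psi\le4a^2/\beta$.

Let $S\ge b^2$. By (4.5), every $t$ between $S$ and $S+\Delta$ satisfies $b^2/2<t\le(1+\beta/4)S$. For such $t$,

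$$\psi''(t)=-(1-\beta)\frac{\varphi(S)}S\Big(\frac St\Big)^{2-\beta}\le-(1-\beta)\Big(1-\frac\beta2\Big)\frac{\varphi(S)}S.$$

Since $(1-\beta)(1-\beta/2)(1-\beta/4)\ge1-2\beta$, Taylor's formula and (4.5) give

$$\mathbf E\psi(S+\Delta)-\psi(S)\le(\varphi(S)-1)(1-2\beta)v^2-(1-2\beta)\varphi(S)v^2\le-\frac{v^2}2.$$

If $S<b^2$, concavity and (4.4) bound the same difference by $\frac32(W-1)v^2$. As $\psi$ is nondecreasing, we have in both cases

$$\mathbf E\{\psi(S_{k+1})\mid\mathcal F_k\}\le\psi(S_k)+\frac{v^2}2\big(3W\,\mathbf 1\{S_k<b^2\}-1\big).\tag{4.6}$$

*Step 3: occupation counts.* For the analysis, continue the walk indefinitely. Let $\sigma$ be the least $k$ such that $r$ of the indices $i<k$ satisfy $S_i<b^2$. Sum (4.6) over $k<\min\{\sigma,N\}$ and let $N\to\infty$. This yields

$$\mathbf E\sigma\le\frac{8a^2}{\beta v^2}+3Wr=\frac{128\beta a^2}{\mu^2}+24q^{2-2\beta}r.$$

By Markov's inequality and (4.2),

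$$P(\sigma>T)\le\frac{4096\,\beta b^2}{\mu^2r}+768q^{-2\beta}\le\delta.$$

If $\sigma\le T$, at least $r$ indices $k<T$ satisfy $\|u_k-w\|<b$. Fix a cell containing $w$. Each of these indices is assigned to that cell or to one touching it, so the cell is kept. □

Condition (4.2) permits $\beta$ of order $1/\log q$ when $\delta$ is fixed. Half of a square can thus be discarded at cost $O(a^2/(\mu^2\log q))$, but the side of the surviving cells is smaller by the factor $q$. To repeat the step, we divide the available range of scales among the stages.

**Theorem 4.6.** *If $\mu\in(0,1]$ and $\rho\ge2$, then $N_3(\rho,\mu)\le C\rho^2/(\mu^2\log\rho)$.*

*Proof.* Let $M$ be the least integer with $2^M\ge4\rho$. By Theorem 3.1(i), we may assume that $M$ exceeds any prescribed absolute constant. Put $H=2^{M/2}$ and $J=\lceil\log_2M\rceil$.

Apply Lemma 4.3 to the ball of radius $2\rho$ about the origin, with $\theta=H/(2\rho)$ and $\delta=1/12$. This takes at most $C\rho^{3/2}/\mu^2$ queries. After a rigid change of coordinates, we know a square $Q_0$ of side $a_0=2^M$ such that $z\in Q_0\times[-H,H]$ with probability at least $11/12$.

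For $1\le j\le J$, define

$$q_j=2^{\lceil M/(8j^2)\rceil},\qquad a_j=\frac{a_{j-1}}{q_j},\qquad\beta_j=\frac{64j^3}M,\qquad\delta_j=\frac1{10j^2}.$$

For large $M$, we have $\beta_j\le1/4$ and $\sum_j\log_2q_j\le\pi^2M/48+J\le M/4$. Therefore

$$a_j\ge2^{3M/4}\ge16H/\beta_j^2,\qquad q_j^{2\beta_j}\ge2^{16j}\ge1536/\delta_j.$$

So (4.2) holds with $b=a_j$. At stage $j$, apply Algorithm 4.1 with $q_j,\beta_j,\delta_j$ to every square kept at stage $j-1$, beginning with $Q_0$. These squares have total area at most $2^{1-j}4^M$. By Lemma 4.5, all the stages together take at most

$$\sum_{j=1}^J\frac{512\beta_j}{\mu^2\delta_j}\,2^{1-j}4^M\le\frac{C4^M}{\mu^2M}\sum_{j\ge1}j^52^{-j}\le\frac{C4^M}{\mu^2M}$$

queries. The probability that $w$ is lost at some stage is at most $\sum_j\delta_j<1/6$.

For each square $Q$ kept at stage $J$, run the iteration of Lemma 2.5 in $Q\times[-H,H]$ for $\lceil72a_J^2/\mu^2\rceil$ queries. This box has squared diameter at most $6a_J^2$. If it contains $z$, then (4.1), Lemma 2.5 and Markov's inequality show that $z$ is hit with probability at least $11/12$. The remaining squares have total area at most $2^{-J}4^M\le4^M/M$, so this step also takes at most $C4^M/(\mu^2M)$ queries.

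The total failure probability is at most $1/12+1/6+1/12=1/3$. Since $4\rho\le2^M<8\rho$, the conclusion follows from Lemma 4.2. □

We can now state the complexity in full.

**Theorem 4.7.** *Let $0<\mu\le1/2$. Up to absolute constant factors, $N_n(\rho,\mu)$ equals*

$$\begin{cases}\rho/\mu,&\text{if }n=2\text{ and }\rho\ge2/\mu,\\[2pt] \rho^2/(\mu^2\log\rho),&\text{if }n=3\text{ and }\log\rho\ge\mu^{-2},\\[2pt] \rho^2/\mu^2,&\text{if }n\ge4\text{ and }\rho\ge\mu^{-2}.\end{cases}$$

*The same holds for $1/2<\mu<1$, except that the constant in the lower bound then depends on $\mu$.*

*Proof.* The upper bounds are Theorems 4.4, 4.6 and 3.1(i). For the lower bounds, apply Theorem 3.3 with $K=1/\mu$ if $n=2$, and with $K=1$ otherwise. In the stated ranges, the first term of the minimum in (3.3) is at least the asserted quantity, and the second equals $\mu/\kappa$ times it. The factor $\mu/\kappa$ is positive and depends only on $\mu$ and $d\le4$. By (3.1), it is at least $c$ when $\mu\le1/2$. □

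**Remark 4.8.** Fix $\mu\in(0,1)$ and let $\rho\to\infty$. By Theorems 3.1 and 4.7, the best method improves on Algorithm 3.1, run with its best stepsize rule, by a factor of order $\rho$ for $n=2$, of order $\log\rho$ for $n=3$, and only by a bounded factor for $n\ge4$. We have not determined the dependence on $\mu$ as $\mu\to1$, nor the complexity below the thresholds on $\rho$ in Theorem 4.7. The case $n=1$, omitted here, is a form of noisy binary search [9].
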